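# Uniformly Outlier-robust Kalman Filtering with Optimal Posterior Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted observation likelihood filter (WoLF) of Duran-Martin et al. (2024) has bounded posterior influence when the newest measurement is contaminated and the history is held fixed. We give a closed-form variant, with the cost of the Kalman filter, whose influence under $k$ contaminations at arbitrary times is bounded by an explicit constant. The constant does not depend on the data, the horizon, or the entries of the system matrices. We show that the original weights cannot give such a guarantee. On every detectable model, the new filter can be tuned to track the state, to forget outliers, and to approximate the Kalman posterior arbitrarily well. We also determine the smallest worst-case influence of any Gaussian filter that tracks the state. The answer is exact for one-dimensional marginals, and within a factor of the state dimension for the joint posterior.

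## 1 Introduction

A filter for a state-space model (SSM) turns a stream of measurements into a sequence of posteriors for a hidden state. For linear Gaussian models, the Kalman filter (KF) computes these posteriors exactly. Its mean is linear in the data, so one faulty measurement can move it arbitrarily far.

A recent line of work obtains robustness through generalised Bayesian updates and certifies it with the posterior influence function (PIF), the divergence between the contaminated and uncontaminated posteriors. Duran-Martin et al. (2024, Theorem 3.2) prove that WoLF has bounded PIF as a function of the last measurement. Reimann and Reich (2026) prove robustness of a single update of a score-matching filter, and obtain time-uniform bounds on its mean for contractive dynamics. Yiu et al. (2026) bound the influence of the latest batch of measurements in a regime-switching model. These results do not bound the effect of an outlier on all later posteriors, uniformly over the other measurements, for general dynamics. Appendix A discusses further work and the origin of our tools.

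In this paper, we obtain such a bound. We modify the inverse multi-quadratic weight of WoLF, discount the past, and carry one extra scalar that rescales the posterior. We call the result the *scaled WoLF* (S-WoLF). Our results are as follows.

(i) The PIF of S-WoLF under any $k$ contaminations is bounded uniformly over times, data, and linear SSMs of a given state dimension.

(ii) WoLF has no such bound unless the dynamics are strictly stable, even on data drawn from the model.

(iii) S-WoLF can be tuned to track every detectable system, to forget outliers exponentially fast, and to be arbitrarily close to the KF on clean data.

(iv) Among all Gaussian filters that track, the optimal worst-case influence on a marginal is $\frac12(\gamma^{2k}-1-\log\gamma^{2k})$, where $\gamma$ is an explicit function of the unstable modes.

Section 2 fixes notation. Section 3 presents the filter and the theorems, and Section 4 gives examples. The proofs are in Appendix B.

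## 2 Background: Robust filtering in SSMs

We consider states $\theta_t\in\mathbb R^m$ and measurements $y_t\in\mathbb R^d$ with

$$
\theta_t=F_t\theta_{t-1}+\xi_t,\qquad y_t=H_t\theta_t+\eta_t. \tag{1}
$$

Here $\theta_0\sim\mathcal N(\mu_0,\Sigma_0)$, $\xi_t\sim\mathcal N(0,Q_t)$ and $\eta_t\sim\mathcal N(0,R_t)$ are independent. We assume that $\Sigma_0$, $R_t$ and $F_tF_t^\top+Q_t$ are positive definite, so that posteriors are non-degenerate.

The model is *regular* if it is time-invariant, $Q\succ0$, and $(F,H)$ is detectable. Detectability means that $F^jx\to0$ whenever $HF^jx=0$ for all $j\ge0$.

A *filter* is any sequence of measurable maps $y_{1:t}\mapsto q_t(\cdot\mid y)=\mathcal N(\mu_t,\Sigma_t)$ with $\Sigma_t\succ0$. It *tracks* if, under (1),

$$
\sup_t\ \mathbb E\big[\|\mu_t-\theta_t\|^2+\operatorname{tr}\Sigma_t\big]<\infty .
$$

### 2.1 The weighted observation likelihood filter

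WoLF runs the KF with $R_t^{-1}$ replaced by $W(y_t,\hat y_t)^2R_t^{-1}$, where $\hat y_t=H_t\mu_{t|t-1}$. Duran-Martin et al. (2024) propose three weights, all functions of the residual $e_t=y_t-\hat y_t$. One of them is

$$
W(y_t,\hat y_t)^{-2}=1+e_t^\top R_t^{-1}e_t/c^2. \tag{2}
$$

Their theorem assumes that $W$ and $W^2\|y_t\|$ are bounded in $y_t$. It concludes that, for fixed $t$ and $y_{1:t}$, the PIF is bounded over all replacements of $y_t$.

### 2.2 The posterior influence function

We allow the contaminated sequence $y^c$ to differ from $y$ at any times, and set

$$
\operatorname{PIF}_t(y^c,y)=\operatorname{KL}\big(q_t(\cdot\mid y^c)\,\|\,q_t(\cdot\mid y)\big).
$$

The *marginal* PIF, written $\operatorname{PIF}^{\rm mar}_t$, is the supremum over $u\ne0$ of the same divergence between the two laws of $u^\top\theta_t$. We have

$$
\operatorname{PIF}^{\rm mar}_t\le \operatorname{PIF}_t\le m\operatorname{PIF}^{\rm mar}_t. \tag{3}
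$$

The first inequality is data processing. For the second, diagonalise the two covariances simultaneously, which splits the divergence into $m$ marginal divergences.

The *worst-case influence* $\mathcal I_k$ of a filter is the supremum of $\operatorname{PIF}_t(y^c,y)$ over all $t$ and all pairs of sequences that differ in at most $k$ measurements. We define $\mathcal I_k^{\rm mar}$ in the same way. Throughout,

$$
g(x)=\tfrac12(x-1-\log x)=\operatorname{KL}\big(\mathcal N(0,x)\,\|\,\mathcal N(0,1)\big).
$$

## 3 The scaled weighted observation likelihood filter

S-WoLF has three hyperparameters: an influence budget $\kappa>0$, a discount $\lambda\in(0,1)$, and a reference scale $\nu\ge1$. It stores a triple $(\mu_t,P_t,\rho_t)$, initialised at $(\mu_0,\Sigma_0,\nu)$.

### 3.1 Linear scaled weighted observation likelihood filter

The predict step is

$$
\mu_{t|t-1}=F_t\mu_{t-1},\qquad
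P_{t|t-1}=\lambda^{-1}F_tP_{t-1}F_t^\top+Q_t,\qquad
\rho_{t|t-1}=\lambda\rho_{t-1}+(1-\lambda)\nu. \tag{4}
$$

With $e_t=y_t-H_t\mu_{t|t-1}$, the weight $w_t$ is defined by

$$
w_t^{-2}=1+\frac1\kappa\left(\operatorname{tr}\big(R_t^{-1}H_tP_{t|t-1}H_t^\top\big)+\frac{e_t^\top R_t^{-1}e_t}{\rho_{t|t-1}}\right). \tag{5}
$$

Consider the loss

$$
J_t(\theta)=\rho_{t|t-1}+(\theta-\mu_{t|t-1})^\top P_{t|t-1}^{-1}(\theta-\mu_{t|t-1})+w_t^2(y_t-H_t\theta)^\top R_t^{-1}(y_t-H_t\theta).
$$

We use the generalised posterior $q_t(\theta)\propto\exp\{-\nu J_t(\theta)/(2\min J_t)\}$, whose temperature is set by the smallest attainable loss.

**Proposition 3.1.** *Let $S_t=H_tP_{t|t-1}H_t^\top+w_t^{-2}R_t$ and $K_t=P_{t|t-1}H_t^\top S_t^{-1}$, and set*

$$
\mu_t=\mu_{t|t-1}+K_te_t,\qquad P_t=(I-K_tH_t)P_{t|t-1},\qquad \rho_t=\rho_{t|t-1}+e_t^\top S_t^{-1}e_t. \tag{6}
$$

*Then $J_t(\theta)=\rho_t+(\theta-\mu_t)^\top P_t^{-1}(\theta-\mu_t)$. Hence $q_t=\mathcal N(\mu_t,\Sigma_t)$ with $\Sigma_t=(\rho_t/\nu)P_t$.*

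Equations (4)–(6) are the whole algorithm. It has no inner iterations and has the computational complexity of the KF.

### 3.2 Nonlinear scaled weighted observation likelihood filter

For nonlinear dynamics $f_t$ and measurement function $h_t$, we linearise as in the extended KF. That is, we set $\mu_{t|t-1}=f_t(\mu_{t-1})$ and $e_t=y_t-h_t(\mu_{t|t-1})$, and take $F_t$ and $H_t$ to be the corresponding Jacobians.

### 3.3 The choice of weighting function

If we drop the trace in (5) and freeze $\rho_{t|t-1}$ at $\nu$, we recover (2) with $c^2=\kappa\nu$. To explain the two changes, we identify a triple with the positive definite matrix

$$
M(\mu,P,\rho)=\begin{pmatrix}P+\mu\mu^\top/\rho&\mu/\rho\\ \mu^\top/\rho&1/\rho\end{pmatrix}. \tag{7}
$$

The bracket in (5) is a positive linear function of this matrix. As a result, a step of the filter preserves the matrix order, although the weight depends on the current estimate. This lets us show that later steps cannot amplify a discrepancy between two runs.

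### 3.4 Theoretical properties

Our main result is deterministic and needs no stability or observability. Let $\beta_t\in[0,1)$ be the largest number with

$$
\beta_tP_{t|t-1}\preceq Q_t\qquad\text{and}\qquad\beta_t\rho_{t|t-1}\le(1-\lambda)\nu
$$

in the run on the uncontaminated sequence $y$.

**Theorem 3.2.** *Run S-WoLF for any linear SSM (1) on any two sequences $y$ and $y^c$. Define $r_0=1$ and*

$$
r_t=(1+\kappa)^{\mathbf 1\{y_t^c\ne y_t\}}\big(1+(1-\beta_t)(r_{t-1}-1)\big). \tag{8}
$$

*Then $\operatorname{PIF}^{\rm mar}_t(y^c,y)\le\nu g(r_t^2)$ for every $t$. In particular, for every $k$,*

$$
\mathcal I_k^{\rm mar}\le\nu\,g\big((1+\kappa)^{2k}\big),\qquad
\mathcal I_k\le m\nu\,g\big((1+\kappa)^{2k}\big). \tag{9}
$$

*For the nonlinear filter, the bounds with $k=1$ hold when only the last measurement is contaminated.*

A sharper analysis of WoLF could not give (9), and neither could clipping the KF mean update.

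**Proposition 3.3.** *Consider a regular model.*

*(i) Suppose that $F$ has spectral radius at least one. Let $W(y,\hat y)=\omega(y-\hat y)$, where $\omega$ is measurable, is not identically zero, and vanishes at infinity. For almost every $y$ drawn from (1), WoLF satisfies $\sup_t\sup_{y_t^c}\operatorname{PIF}_t=\infty$, where only $y_t$ is replaced.*

*(ii) Suppose that $\sup_j\|F^j\|=\infty$. Every filter that tracks and has $\sup_{t,y}\|\Sigma_t\|<\infty$ has $\mathcal I_1=\infty$.*

Part (i) covers every non-zero function of the residual that satisfies the conditions of Duran-Martin et al. (2024), including their three weights.

A filter that ignores the data has zero influence, so (9) needs an accompanying accuracy guarantee. Let $D(F)=\prod_i\max(1,|\alpha_i|^2)$, where the $\alpha_i$ are the eigenvalues of $F$ with multiplicity.

**Theorem 3.4.** *Consider a regular model, with $y$ drawn from (1).*

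*(i) Tracking. If $1+\kappa>D(F)$, there is $\lambda_0<1$ such that S-WoLF tracks for all $\lambda\in(\lambda_0,1)$ and all $\nu\ge1$.*

*(ii) Forgetting. For each such choice there is $c>0$ with the following property. Fix $s,n\ge1$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, every $y^c$ obtained by replacing $k$ of the first $s$ measurements satisfies*

$$
\sup_{t\ge s+n}\operatorname{PIF}_t(y^c,y)\le m\nu\,g\Big(\big(1+(1+\kappa)^ke^{-c\varepsilon n}\big)^2\Big).
$$

*(iii) Efficiency. For every $\varepsilon>0$ there are finite hyperparameters for which*

$$
\limsup_{t\to\infty}\ \mathbb E\operatorname{KL}\big(p(\theta_t\mid y_{1:t})\,\|\,q_t\big)\le\varepsilon .
$$

Finally, we ask how small the worst-case influence of a filter that tracks can be. Call $(v,\alpha)$ a *periodic mode* if $v\in\mathbb C^m\setminus\{0\}$, $|\alpha|\ge1$, and $F^nv=\alpha^nv$ for some $n\ge1$. The set of $j\ge1$ with $HF^jv\neq0$ is then periodic, and we write $\delta(v)$ for its density.

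In a regular model $\delta(v)\ge1/m$. Indeed, $m$ consecutive zeros would persist by the Cayley–Hamilton theorem, and detectability would force $F^jv\to0$. Define

$$
\gamma=\gamma(F,H)=\sup\Big(\{1\}\cup\big\{|\alpha|^{2/\delta(v)}:(v,\alpha)\text{ a periodic mode}\big\}\Big). \tag{10}
$$

This is the eigenvalue-cycle quantity of Park and Sahai (2013), who showed that $1/\gamma$ is the critical erasure probability for Kalman filtering with randomly missing measurements.

**Theorem 3.5.** *For every regular model and every $k\ge1$,*

$$
\inf\mathcal I_k^{\rm mar}=g(\gamma^{2k}),\qquad g(\gamma^{2k})\le\inf\mathcal I_k\le m\,g(\gamma^{2k}),
$$

*where the infima are over all filters that track. The first infimum is approached, for all $k$ at once, by recursive filters whose cost per step does not grow with $t$. If $\gamma=D(F)$, it is approached by S-WoLF with $\nu=1$. This equality holds whenever $F$ has at most one eigenvalue, counted with multiplicity, outside the closed unit disc.*

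In particular, the exponential growth in $k$ in (9) is unavoidable when $F$ has spectral radius greater than one.

## 4 Examples

### 4.1 Tracking a 2D object

In the constant-velocity model of Duran-Martin et al. (2024, Section 4.1), $m=4$, all eigenvalues of $F$ equal one, and $\|F^j\|\to\infty$. Both parts of Proposition 3.3 apply.

Since $D(F)=1$, S-WoLF tracks for every $\kappa>0$ once $\lambda$ is close to one. With $\kappa=0.1$ and $\nu=1$, replacing one measurement changes every later posterior by at most $4g(1.21)<0.04$ in KL divergence, whatever the other measurements are.

### 4.2 Unstable dynamics

For a scalar state with $F=a>1$, the joint and marginal PIFs coincide. The optimal worst-case PIF is exactly $\frac12(a^{4k}-1-4k\log a)$, and S-WoLF approaches it.

For $F=\operatorname{diag}(a,-a)$ and $H=(1,1)$, the mode $v=(1,1)^\top$ is visible at every second step. Thus $\gamma=a^4=D(F)$, and S-WoLF is again optimal for marginals. For $F=\operatorname{diag}(2,3)$ and the same $H$, we have $\gamma=9<D(F)=36$, and we use the filter of Lemma B.8.

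## 5 Conclusion

S-WoLF turns the one-step robustness of WoLF into a guarantee that is uniform over times, data and linear models, at the same computational complexity. The best possible constant for marginals is governed by $\gamma$.

The results have four limitations:

(i) for the joint posterior of an unstable model, the bounds on the optimum differ by a factor $m$;

(ii) approaching the KF requires large $\kappa$ and $\nu$, and we do not identify the best trade-off between efficiency and influence;

(iii) for nonlinear models we control only the last measurement, and we do not treat ensemble filters;

(iv) we have not evaluated the filter empirically.

# Supplementary Materials

Appendix A reviews related methods and credits the tools we use. Appendix B proves the results in the order in which they were stated.

## A Background on existing robust filters and related methods

**Other guarantees.** Weighted conjugate updates have been studied for Gaussian process regression by Altamirano et al. (2024) and Laplante et al. (2025). Ezzerg et al. (2025) use them for Bayesian optimisation with many unbounded corruptions. Ruckdeschel (2010) studies minimax properties of clipped Kalman updates. Chen et al. (2022) bound the excess risk under adversarial corruptions when the remaining data follow the model. Le Ny and Pappas (2014) control the sensitivity of linear filters to perturbations of bounded size. In Theorem 3.2, both the contaminated and the remaining measurements are arbitrary.

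**Ingredients of the filter.** A weight based on an expected squared residual appears in Ting et al. (2007). Discounting and a running scale are classical in dynamic linear models (West and Harrison, 1997). Embeddings like (7) are used by Calvo and Oller (1990) and Kent and Tyler (1991). In these coordinates, (5) resembles the weights of M-estimators of scatter (Maronna, 1976).

**Ingredients of the proofs.** Contraction of ordinary Riccati maps goes back to Bougerol (1993) and Liverani and Wojtkowski (1994). We use comparison with a fixed gain as in Sinopoli et al. (2004). The threshold $D(F)-1$ is known from control over noisy channels (Braslavsky et al., 2007). Lemma B.6 chains neighbouring data sets, as lower bounds in differential privacy do (Hardt and Talwar, 2010). Lemma B.7 is a noise-free counterpart of the sufficiency part of Park and Sahai (2013, Theorem 7), for which we give a short proof. The filter in Lemma B.8 is a form of bagging; see Soloff et al. (2024) for the stabilising effect of bagging in other settings.

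## B Proofs of theoretical results

We use the following standard facts (Anderson and Moore, 1979). The Kalman covariance recursion is monotone in the initial covariance and in both noise covariances. For a regular model it converges to the unique positive semidefinite solution of the algebraic Riccati equation. The limiting gain $L$ makes $(I-LH)F$ stable, and the error covariance of the filter with constant gain $L$ has the same limit. Finally, for $M,N\succ0$ and any matrices $C,K$ of matching sizes, the Joseph inequality states that

$$
(M^{-1}+C^\top N^{-1}C)^{-1}\preceq(I-KC)M(I-KC)^\top+KNK^\top. \tag{11}
$$

### B.1 Proof of Proposition 3.1

Put $x=\theta-\mu_{t|t-1}$ and $\bar R=R_t/w_t^2$. The Woodbury identity gives

$$
P_t^{-1}=P_{t|t-1}^{-1}+H_t^\top\bar R^{-1}H_t,\qquad K_t=P_tH_t^\top\bar R^{-1},\qquad S_t^{-1}=\bar R^{-1}-K_t^\top P_t^{-1}K_t.
$$

Therefore

$$
J_t(\theta)-\rho_{t|t-1}=x^\top P_t^{-1}x-2x^\top P_t^{-1}K_te_t+e_t^\top\bar R^{-1}e_t
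=(x-K_te_t)^\top P_t^{-1}(x-K_te_t)+e_t^\top S_t^{-1}e_t.\qquad\square
$$

### B.2 Proof of Theorem 3.2

We treat the predict step, the update step and the passage to KL divergence in three lemmas, and then combine them.

The map (7) is a bijection from triples with $P\succ0$ and $\rho>0$ to positive definite matrices of size $m+1$. It satisfies

$$
\begin{pmatrix}\theta\\ \tau\end{pmatrix}^{\!\top}M^{-1}\begin{pmatrix}\theta\\ \tau\end{pmatrix}=(\theta-\tau\mu)^\top P^{-1}(\theta-\tau\mu)+\rho\tau^2, \tag{12}
$$

$$
[C,\ c]\,M\,[C,\ c]^\top=CPC^\top+(C\mu+c)(C\mu+c)^\top/\rho \tag{13}
$$

for any matrix $C$ and column $c$. The matrix $rM$ has triple $(\mu,rP,\rho/r)$. For fixed $\mu$, $M$ increases with $P$ and decreases with $\rho$.

For $r\ge1$, write $M'\sim_rM$ if $r^{-1}M\preceq M'\preceq rM$. This says that the Thompson distance between the two matrices is at most $\log r$. We omit time indices in the lemmas.

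**Lemma B.1.** *The predict map $\mathcal P$ of (4) preserves the matrix order. Let $\mathcal P(M)$ have triple $(\mu^-,P^-,\rho^-)$, and let $\beta\in[0,1]$ satisfy $\beta P^-\preceq Q$ and $\beta\rho^-\le(1-\lambda)\nu$. If $M'\sim_rM$, then $\mathcal P(M')\sim_{\tilde r}\mathcal P(M)$ with $\tilde r=(1-\beta)r+\beta$.*

*Proof.* Let $\tilde F=\operatorname{diag}(F,1)$ and $b=(1-\lambda)\nu$. By (7) and (12),

$$
\mathcal P(M)=\Big(\big(\lambda^{-1}\tilde FM\tilde F^\top+\operatorname{diag}(Q,0)\big)^{-1}+\operatorname{diag}(0,b)\Big)^{-1}.
$$

This map preserves order, so $\mathcal P(M/r)\preceq\mathcal P(M')\preceq\mathcal P(rM)$. For $x>0$, the triple of $\mathcal P(xM)$ is

$$
\big(\mu^-,\ xP^-+(1-x)Q,\ x^{-1}\rho^-+(1-x^{-1})b\big).
$$

Convexity of $x\mapsto1/x$ gives $(1-\beta)/r+\beta\ge1/\tilde r$. Hence, for $x=r$, the second entry is at most $\tilde rP^-$ and the third is at least $\rho^-/\tilde r$. For $x=1/r$, the second entry is at least $P^-/\tilde r$ and the third is at most $\tilde r\rho^-$. Thus $\mathcal P(rM)\preceq\tilde r\mathcal P(M)$ and $\mathcal P(M/r)\succeq\mathcal P(M)/\tilde r$. $\square$

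**Lemma B.2.** *Let $\mathcal U_y$ be the update map (5)–(6). We allow $\kappa=\infty$, which means $w=1$. Then $\mathcal U_y$ preserves the matrix order and each relation $\sim_r$, and*

$$
(1+\kappa)^{-1}M\preceq\mathcal U_y(M)\preceq M. \tag{14}
$$

*Proof.* Let $A=[H,-y]^\top R^{-1}[H,-y]\succeq0$. By (13), the bracket in (5) equals $\operatorname{tr}(AM)$. A quadratic form in $(\theta,\tau)$ is determined by its values at $\tau=1$, so Proposition 3.1 and (12) give

$$
\mathcal U_y(M)^{-1}=M^{-1}+w^2A,\qquad w^2=\frac1{1+\operatorname{tr}(AM)/\kappa}. \tag{15}
$$

Both summands decrease when $M$ increases, so $\mathcal U_y$ preserves order.

Replacing $M$ by $rM$ with $r\ge1$ divides each summand by at most $r$. Hence $\mathcal U_y(rM)\preceq r\,\mathcal U_y(M)$. Together with monotonicity, this shows that $\sim_r$ is preserved.

Finally, $M^{1/2}AM^{1/2}\preceq\operatorname{tr}(AM)I$ and $w^2\operatorname{tr}(AM)\le\kappa$. For finite $\kappa$ this gives $0\preceq w^2A\preceq\kappa M^{-1}$, which proves (14). For $\kappa=\infty$, (14) is immediate. $\square$

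**Lemma B.3.** *Suppose that $M(\mu',P',\rho')\sim_rM(\mu,P,\rho)$. Then the KL divergence between any corresponding one-dimensional marginals of $\mathcal N(\mu',\rho'P'/\nu)$ and $\mathcal N(\mu,\rho P/\nu)$ is at most $\nu g(r^2)$.*

*Proof.* Fix $u\ne0$. Put $p=u^\top Pu$, $p'=u^\top P'u$ and $h=u^\top(\mu'-\mu)$. Let $N$ and $N'$ be the $2\times2$ matrices obtained from $M$ and $M'$ by congruence with $\operatorname{diag}(u^\top,1)$. By (7) and (12),

$$
\operatorname{tr}(N^{-1}N')=\frac{p'}p+\frac{h^2}{p\rho'}+\frac\rho{\rho'},\qquad \det(N^{-1}N')=\frac{p'\rho}{p\rho'}.
$$

The eigenvalues of $N^{-1}N'$ lie in $[1/r,r]$. Its trace divided by the square root of its determinant is therefore at most $r+1/r$. With $z=\sqrt{p'\rho'/(p\rho)}$, this reads

$$
z^2+1+\frac{h^2}{p\rho}\le\Big(r+\frac1r\Big)z.
$$

In particular $z\in[1/r,r]$. Since $\nu\ge1$, the divergence satisfies

$$
g(z^2)+\frac{\nu h^2}{2p\rho}\le\frac\nu2\Big[\Big(r+\frac1r\Big)z-2-2\log z\Big].
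$$

The right side is convex in $z$. Its values at the endpoints are $\nu g(r^{-2})$ and $\nu g(r^2)$, and $g(r^{-2})\le g(r^2)$. $\square$

**Proof of Theorem 3.2.** We show by induction that the two runs satisfy $M_t^c\sim_{r_t}M_t$. This is clear at $t=0$.

Lemma B.1 gives $M^c_{t|t-1}\sim_{\tilde r}M_{t|t-1}$ with $\tilde r=1+(1-\beta_t)(r_{t-1}-1)$. If $y_t^c=y_t$, the update preserves this relation. Otherwise, (14) gives

$$
M_t^c\preceq M^c_{t|t-1}\preceq\tilde rM_{t|t-1}\preceq\tilde r(1+\kappa)M_t,
$$

and the same holds with the runs exchanged. This completes the induction.

Lemma B.3 now bounds the marginal PIF. With at most $k$ contaminations we have $r_t\le(1+\kappa)^k$, and (9) follows from (3).

In the nonlinear case, the two runs share $M_{t|t-1}$ and $H_t$. An update with measurement $y$ is the linear update with measurement $y-h_t(\mu_{t|t-1})+H_t\mu_{t|t-1}$. So (14) gives $M_t^c\sim_{1+\kappa}M_t$, and Lemma B.3 applies. $\square$

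### B.3 Proof of Proposition 3.3

Let $\Omega_n=\sum_{j<n}F^jQ(F^j)^\top$.

(i) The matrix $F$ has an eigenvector $v$ whose eigenvalue has modulus at least one, and $Hv\ne0$ by detectability. Hence $\|HF^j\|$ is bounded away from zero, and $\|H\Omega_nH^\top\|\to\infty$.

Let $\Omega_n(\varepsilon)$ be the KF posterior covariance after $n$ steps from zero initial covariance, with measurement covariance $R/\varepsilon^2$. It tends to $\Omega_n$ as $\varepsilon\to0$. Given $A>0$, we can thus choose $n$, $\varepsilon$ and a unit vector $a$ such that $u=H^\top a$ satisfies $u^\top\Omega_n(\varepsilon)u>A$.

Choose $K$ such that $|\omega(e)|\le\varepsilon$ whenever $\|e\|>K$. Given the past and $\theta_t$, the event $\|e_t\|>K$ has probability at least $\mathbb P(\eta_{t,1}>K)>0$. Almost surely, it therefore occurs at $n$ consecutive times. At the last of these times $t$, monotonicity gives $u^\top\Sigma_tu>A$.

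Now take $y_t^c=\hat y_t+e_*$ with $\omega(e_*)\ne0$. A Kalman update with measurement covariance $\bar R$ satisfies $H\Sigma_t^cH^\top\preceq\bar R$. Hence $u^\top\Sigma_t^cu\le\|R\|/\omega(e_*)^2$. The PIF is at least $g(u^\top\Sigma_t^cu/u^\top\Sigma_tu)$, which tends to infinity as $A\to\infty$ through the integers.

(ii) Suppose that $\mathcal I_1<\infty$. Because the covariances are bounded, replacing one measurement moves $\mu_t$ by at most a constant $C$. Hence $\|\mu_t(y)-\mu_t(0)\|\le Ct$ for every $y$. Tracking then gives

$$
\operatorname{tr}\Omega_t\le\operatorname{tr}\operatorname{Cov}(\theta_t)\le\mathbb E\|\theta_t-\mu_t(0)\|^2=O(t^2).
$$

By the Jordan form, unbounded powers of a matrix grow at least linearly. So $\operatorname{tr}\Omega_t\ge ct^3$ for some $c>0$, a contradiction. $\square$

### B.4 Proof of Theorem 3.4

The model is regular from now on, and $G=F/\sqrt\lambda$. Define

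$$
a_0=\tfrac1m(\theta_0-\mu_0)^\top\Sigma_0^{-1}(\theta_0-\mu_0),\qquad a_t=\tfrac1m\xi_t^\top Q^{-1}\xi_t,\qquad b_t=\tfrac1d\eta_t^\top R^{-1}\eta_t.
$$

Each of these variables has mean one and $L^2$ norm at most $\sqrt3$. Let $\mathcal G$ be the $\sigma$-field generated by all of them. By rotational invariance, given $\mathcal G$, the vectors $\theta_0-\mu_0$, $\xi_t$ and $\eta_t$ remain independent and centred. Their conditional covariances are $a_0\Sigma_0$, $a_tQ$ and $b_tR$.

Set $Z_0=ma_0$ and $Z_t=\lambda Z_{t-1}+ma_t+db_t$. Then $Z_t$ is $\mathcal G$-measurable, and

$$
\|Z_t\|_{L^2}\le\zeta:=(m+d+1)/(1-\lambda).
$$

For a state $M_t$ with error $\Delta_t=\mu_t-\theta_t$, define

$$
X_t=P_t+\Delta_t\Delta_t^\top/\rho_t,\qquad V_t=\rho_t+\Delta_t^\top P_t^{-1}\Delta_t,\qquad\bar X_t=\mathbb E[X_t\mid\mathcal G].
$$

We use the same notation with the index $t|t-1$, where $\Delta_{t|t-1}=\mu_{t|t-1}-\theta_t$. By (12) and (13),

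$$
X_t=[I,-\theta_t]M_t[I,-\theta_t]^\top,\qquad V_t=(\theta_t^\top,1)M_t^{-1}(\theta_t^\top,1)^\top .
$$

Call $M_t$ *admissible* if it is a function of $y_{1:t}$ with $\rho_t\ge\nu$ and $V_t\le\nu+Z_t$. The initial state is admissible. Convex combinations of admissible states are admissible, because $1/\rho_t$ is linear and $V_t$ is convex in $M_t$.

An admissible state has $\rho_t\le\nu+Z_t$, and so

$$
\mathbb E\big[\|\Delta_t\|^2+\nu\operatorname{tr}\Sigma_t\big]=\mathbb E[\rho_t\operatorname{tr}X_t]\le\mathbb E[(\nu+Z_t)\operatorname{tr}\bar X_t]\le(\nu+\zeta)\|\operatorname{tr}\bar X_t\|_{L^2}. \tag{16}
$$

**Lemma B.4.** *Let $M_{t-1}$ be admissible. Obtain $M_t$ by a predict step and an update with $\kappa\in(0,\infty]$. Then $M_t$ is admissible, and for every deterministic $L\in\mathbb R^{m\times d}$,*

$$
\bar X_{t|t-1}\preceq G\bar X_{t-1}G^\top+(1+a_t/\nu)Q, \tag{17}
$$

$$
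\bar X_t\preceq(I-LH)\bar X_{t|t-1}(I-LH)^\top+\Big(1+\frac{b_t}\nu+\frac{\operatorname{tr}(R^{-1}H\bar X_{t|t-1}H^\top)+db_t/\nu}{\kappa}\Big)LRL^\top. \tag{18}
$$

*If the update is skipped, the same conclusions hold with $L=0$.*

*Proof.* We have $\Delta_{t|t-1}=F\Delta_{t-1}-\xi_t$. For $N\succ0$ and $C$ of full row rank, $C^\top(CNC^\top)^{-1}C\preceq N^{-1}$. Taking $C=[F,-I]$ and $N=\operatorname{diag}(P_{t-1}/\lambda,Q)$ gives

$$
V_{t|t-1}\le\lambda V_{t-1}+(1-\lambda)\nu+ma_t.
$$

By (15), the update adds $w_t^2db_t\le db_t$ to this quantity. Also $\rho_t\ge\rho_{t|t-1}\ge\max(\nu,\lambda\rho_{t-1})$. This proves admissibility.

For (17), expand $\Delta_{t|t-1}\Delta_{t|t-1}^\top/\rho_{t|t-1}$. Given $\mathcal G$, the vector $\xi_t$ is centred and independent of $(\Delta_{t-1},\rho_{t|t-1})$, so the cross terms have conditional mean zero. The two lower bounds on $\rho_{t|t-1}$ control the other two terms.

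For (18), apply (11) to (15) with $C=[H,-y_t]$, $N=R/w_t^2$ and $K=\binom L0$. Multiply by $[I,-\theta_t]$ on the left and by its transpose on the right. By (13),

$$
X_t\preceq(I-LH)P_{t|t-1}(I-LH)^\top+\frac{zz^\top}{\rho_{t|t-1}}+w_t^{-2}LRL^\top,\qquad z=(I-LH)\Delta_{t|t-1}+L\eta_t.
$$

Substitute (5) with $e_t=\eta_t-H\Delta_{t|t-1}$, and take conditional expectations. The terms linear in $\eta_t$ vanish. In the terms quadratic in $\eta_t$, use $\rho_{t|t-1}\ge\nu$. This gives (18). If the update is skipped, then $X_t=X_{t|t-1}$. $\square$

**Lemma B.5.** *Let $\Pi(\varepsilon)$ be the limiting KF prediction covariance for the model $(F,H,\varepsilon Q,R)$. Then*

$$
\lim_{\varepsilon\downarrow0}\operatorname{tr}\big(R^{-1}H\Pi(\varepsilon)H^\top\big)\le D(F)-1.
$$

*Proof.* As $\varepsilon\downarrow0$, $\Pi(\varepsilon)$ decreases to a solution $\Pi(0)\succeq0$ of the Riccati equation without process noise. If $\Pi(0)=0$, we are done.

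Otherwise write $\Pi(0)=CC^\top$ with $C$ of full column rank, and put $B=C^\top H^\top R^{-1}HC$. The Riccati equation reads

$$
CC^\top=FC(I+B)^{-1}C^\top F^\top .
$$

So $FC$ and $C$ have the same range, and $FC=CF_1$ for a square matrix $F_1$. Its eigenvalues are among those of $F$, with multiplicity. It follows that $I=F_1(I+B)^{-1}F_1^\top$, and therefore

$$
1+\operatorname{tr}B\le\det(I+B)=(\det F_1)^2\le D(F).\qquad\square
$$

**Proof of Theorem 3.4.** For a fixed $L$, consider the order-preserving linear map

$$
\mathcal L(Y)=G\big[(I-LH)Y(I-LH)^\top+\kappa^{-1}\operatorname{tr}(R^{-1}HYH^\top)\,LRL^\top\big]G^\top .
$$

Suppose that $\mathcal L(\Pi)\preceq c_0\Pi$ for some $\Pi\succ0$ and $c_0\in[0,1)$. Let $x_t$ be the largest eigenvalue of $\Pi^{-1}\bar X_{t|t-1}$. By (17) and (18),

$$
x_{t+1}\le c_0x_t+C(1+a_{t+1}+b_t)
$$

for a constant $C$. Minkowski's inequality and $X_t\preceq X_{t|t-1}$ then give

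$$
\sup_t\|\operatorname{tr}\bar X_t\|_{L^2}\le\sup_t\|\operatorname{tr}\bar X_{t|t-1}\|_{L^2}<\infty. \tag{19}
$$

For fixed $\lambda$, $L$, $\Pi$ and $c_0$, the bound is uniform over all $\kappa\ge1$ for which the supposition holds.

(i) By Lemma B.5, we can choose $\varepsilon>0$ so that $\Pi=\Pi(\varepsilon)$ satisfies $\operatorname{tr}(R^{-1}H\Pi H^\top)\le\kappa$. With $L$ the associated Kalman gain, the Riccati equation is

$$
\Pi=F\big[(I-LH)\Pi(I-LH)^\top+LRL^\top\big]F^\top+\varepsilon Q.
$$

Hence $\mathcal L(\Pi)\preceq\lambda^{-1}(\Pi-\varepsilon Q)$. Choose $\lambda_0\in(0,1)$ with $\Pi-\varepsilon Q\preceq\lambda_0\Pi$. For $\lambda>\lambda_0$ we obtain (19), and (16) shows that the filter tracks.

(ii) We have

$$
\beta_t^{-1}\le\operatorname{tr}(Q^{-1}X_{t|t-1})+\frac{\nu+Z_{t-1}}{(1-\lambda)\nu}.
$$

So $C_1=\sup_t\mathbb E\beta_t^{-1}$ is finite, by (19). By Markov's inequality, $\sum_{j=s+1}^{s+n}\beta_j^{-1}\le C_1n/\varepsilon$ with probability at least $1-\varepsilon$. This event depends only on $y$.

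On this event, the Cauchy–Schwarz inequality gives $\sum_{j=s+1}^{s+n}\beta_j\ge\varepsilon n/C_1$. Then (8) yields $r_t-1\le(1+\kappa)^ke^{-\varepsilon n/C_1}$ for all $t\ge s+n$. The claim follows from Theorem 3.2 and (3).

(iii) Take $\lambda$ close enough to one that $(G,H)$ is detectable. Let $P_t^\lambda$ be the KF posterior covariance for $(G,H,Q,R)$, started at $\Sigma_0$. Let $P^\lambda$ be its limit, and let $\Pi$ and $L$ be the limiting prediction covariance and gain. The true KF corresponds to $\lambda=1$. Since $w_t\le1$ and $\rho_t\ge\nu$, monotonicity gives

$$
\Sigma_t\succeq P_t\succeq P_t^\lambda\succeq P_t^1.
$$

Moreover, $P^\lambda\to P^1$ as $\lambda\uparrow1$. Indeed, $P^\lambda$ is bounded above by the limiting error covariance obtained with the constant gain of the true model. That covariance is continuous in $\lambda$ and equals $P^1$ at $\lambda=1$.

For $\kappa\ge\max\{1,\operatorname{tr}(R^{-1}H\Pi H^\top)\}$ we have $\mathcal L(\Pi)\preceq\Pi-Q$. So (19) holds uniformly over these $\kappa$. Unrolling (17) and (18) with the stable matrix $(I-LH)G$ gives

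$$
\bar X_t\preceq C_t+\Gamma_t/\nu+E_t,
$$

with the following three terms.

- $C_t$ is the error covariance of the filter with constant gain $L$ for $(G,H,Q,R)$. Thus $C_t\to P^\lambda$.
- $\Gamma_t$ is the same expression with $\Sigma_0$, $Q$ and $R$ replaced by $a_0\Sigma_0$, $a_jQ$ and $b_jR$ at each time $j$. Thus $\mathbb E\Gamma_t=C_t$ and $\|\operatorname{tr}\Gamma_t\|_{L^2}\le\sqrt3\operatorname{tr}C_t$.
- $E_t$ collects the terms with the factor $1/\kappa$. By (19), $\sup_t\|\operatorname{tr}E_t\|_{L^2}=O(1/\kappa)$.

We also have

$$
\|\Delta_t\|^2=\rho_t\operatorname{tr}(X_t-P_t)\le(\nu+Z_t)\operatorname{tr}(X_t-P_t^\lambda),\qquad\operatorname{tr}\Sigma_t\le(1+Z_t/\nu)\operatorname{tr}X_t.
$$

Condition on $\mathcal G$ and use $C_t-P_t^\lambda\to0$. For fixed $\lambda$ and $\nu$, this gives

$$
\limsup_t\mathbb E\|\Delta_t\|^2\le\Big(1+\frac{\sqrt3\zeta}\nu\Big)\operatorname{tr}P^\lambda+O(1/\kappa),
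$$

$$
\limsup_t\mathbb E\operatorname{tr}\Sigma_t\le\Big(1+\frac\zeta\nu\Big)\Big(1+\frac{\sqrt3}\nu\Big)\operatorname{tr}P^\lambda+O(1/\kappa).
$$

Choosing $\lambda$, then $\nu$, and then $\kappa$ brings both right sides arbitrarily close to $\operatorname{tr}P^1$.

Let $\mu_t^{\rm KF}=\mathbb E[\theta_t\mid y_{1:t}]$. By orthogonality, $\mathbb E\|\mu_t-\mu_t^{\rm KF}\|^2=\mathbb E\|\Delta_t\|^2-\operatorname{tr}P_t^1$. Since $\Sigma_t\succeq P_t^1$ and $\log x\le x-1$, the Gaussian KL formula gives

$$
\operatorname{KL}\big(p(\theta_t\mid y_{1:t})\,\|\,q_t\big)\le\tfrac12\|(P_t^1)^{-1}\|\Big(\|\mu_t-\mu_t^{\rm KF}\|^2+\operatorname{tr}(\Sigma_t-P_t^1)\Big).
$$

As $P_t^1\to P^1\succ0$, the claim follows. $\square$

### B.5 Proof of Theorem 3.5

The first lemma is the lower bound. The next two construct filters that approach it.

**Lemma B.6.** *Every filter that tracks has $\mathcal I_k^{\rm mar}\ge g(\gamma^{2k})$.*

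*Proof.* Suppose that $\mathcal I_k^{\rm mar}\le g(r^2)$ for some $r>1$. It suffices to show that $r\ge\gamma^k$.

Fix $t$ and a unit vector $u$. Let $h(y)$ and $\sigma(y)^2$ be the mean and variance that the filter reports for $u^\top\theta_t$. If $y$ and $y'$ differ in at most $k$ places, the Gaussian KL formula gives

$$
\sigma(y')\le r\sigma(y),\qquad|h(y')-h(y)|\le\sqrt{2g(r^2)}\,\sigma(y).
$$

Now let $y$ and $y'$ agree outside a set $T\subseteq\{1,\dots,t\}$. A common intermediate sequence can be reached from each of them in $N=\lceil|T|/(2k)\rceil$ such moves. Summing a geometric series along each path gives

$$
|h(y)-h(y')|\le\frac{\sqrt{2g(r^2)}}{r-1}\,r^N\big(\sigma(y)+\sigma(y')\big).
$$

Draw $(\theta_t,y)$ and $(\theta_t',y')$ from (1) so that they share $(y_j)_{j\notin T}$ and are conditionally independent given these measurements. The triangle inequality and tracking give

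$$
2\,\mathbb E\operatorname{Var}\big(u^\top\theta_t\mid(y_j)_{j\notin T}\big)=\mathbb E\big(u^\top\theta_t-u^\top\theta_t'\big)^2\le Cr^{|T|/k}, \tag{20}
$$

where $j$ ranges over $\{1,\dots,t\}$ and $C$ does not depend on $t$, $u$ or $T$.

Let $(v,\alpha)$ be a periodic mode with $\|v\|=1$ and $F^nv=\alpha^nv$. Let $t$ be a multiple of $n$, and take $T=\{1\le j\le t:HF^jv\ne0\}$. Then $|T|=\delta(v)t$. One of the vectors $x\in\{\operatorname{Re}v,\operatorname{Im}v\}$ satisfies $\|F^tx\|^2\ge|\alpha|^{2t}/2$. It also satisfies $HF^jx=0$ for $j\notin T$.

The Gaussian variable

$$
\chi=\frac{x^\top\Sigma_0^{-1}(\theta_0-\mu_0)}{x^\top\Sigma_0^{-1}x}
$$

is independent of $\theta_0-\chi x$, and its variance is at least $\|\Sigma_0^{-1}\|^{-1}$. Both $(y_j)_{j\notin T}$ and $\theta_t-\chi F^tx$ are functions of $\theta_0-\chi x$ and the noises. They are therefore jointly independent of $\chi$.

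Taking $u$ parallel to $F^tx$ in (20) gives

$$
\|\Sigma_0^{-1}\|^{-1}|\alpha|^{2t}\le Cr^{\delta(v)t/k}.
$$

Letting $t\to\infty$ yields $r\ge|\alpha|^{2k/\delta(v)}$. The supremum over periodic modes gives $r\ge\gamma^k$. $\square$

For $p\in(0,1)$ and $T\subseteq\{1,\dots,n\}$, write $\pi(T)=p^{|T|}(1-p)^{n-|T|}$. We think of $T$ as a random set of skipped updates.

**Lemma B.7.** *Let $(G,H)$ be detectable, with $p\,\gamma(G,H)<1$. There are $n\ge1$ and gains $L_1^T,\dots,L_n^T$, with $L_j^T=0$ for $j\in T$, such that*

$$
\sum_T\pi(T)\|\Phi_T\|^2\le\tfrac12,\qquad \Phi_T=(I-L_n^TH)G\cdots(I-L_1^TH)G.
$$

*Here the superscript $T$ is an index, and $\|\cdot\|$ is the operator norm.*

*Proof.* Use the gains of the noise-free KF, defined with pseudo-inverses, for the states $G^jx$ with $x\sim\mathcal N(0,I)$ and the exact measurements $HG^jx$, $j\notin T$. Its final error is $\Phi_Tx$. This error also equals $G^n$ applied to the orthogonal projection of $x$ onto

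$$
\mathcal K_T=\{x:HG^jx=0\text{ for all }j\in\{1,\dots,n\}\setminus T\}.
$$

Hence $\|\Phi_T\|=\|G^n|_{\mathcal K_T}\|$.

Choose $N\ge m$ divisible by the order of every root of unity that is a ratio of two non-zero eigenvalues of $G$. Put $B=G^N$. Then $B$ vanishes on its generalised null space. Also, for every $s\ge1$, distinct eigenvalues of $B$ have distinct $s$-th powers. Consequently, $B$ is a polynomial in $B^s$. To obtain the polynomial, apply Hermite interpolation to the local inverses of $z\mapsto z^s$ at the non-zero eigenvalues, and to the zero function at zero.

Take $n=Nh$. Call $i\in\{1,\dots,N\}$ *good* if the set $\{0\le j<h:i+Nj\notin T\}$ contains an arithmetic progression of $m$ terms. Let such a progression start at $j_0$ and have difference $s$, and let $x\in\mathcal K_T$. By the Cayley–Hamilton theorem, $HG^iB^{j_0}f(B^s)x=0$ for every polynomial $f$. Hence $HG^iB^jx=0$ for all $j\ge j_0$. If $S$ is the set of good indices, then $\mathcal K_T$ is contained in the $B$-invariant subspace

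$$
\mathcal V_S=\{x\in\mathbb C^m:HG^iB^jx=0\text{ for all }i\in S\text{ and all large }j\}.
$$

Let $\ell=N-|S|$, and let $\varrho_S$ be the spectral radius of $B$ on $\mathcal V_S$, taken to be zero if $\mathcal V_S=\{0\}$. We claim that $p^\ell\varrho_S^2<1$. This is clear if $\varrho_S<1$. Otherwise there is a non-zero $v\in\mathcal V_S$ with $G^Nv=\alpha^Nv$ and $|\alpha|^N=\varrho_S$. This is a periodic mode of $G$ with $0<\delta(v)\le\ell/N$. So $\ell\ge1$, and (10) gives $p^\ell\varrho_S^2\le(p\,\gamma(G,H))^\ell<1$.

Szemerédi's theorem (1975) states that, for fixed $m$, a subset of $\{0,\dots,h-1\}$ without an $m$-term progression has $o(h)$ elements. There are $e^{o(h)}$ subsets of such size, and each has probability at most $p^{h-o(h)}$. Thus an index fails to be good with probability at most $p^he^{o(h)}$. These events are independent for different indices. By Gelfand's formula,

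$$
\sum_T\pi(T)\|\Phi_T\|^2\le e^{o(h)}\sum_{S\subseteq\{1,\dots,N\}}p^{(N-|S|)h}\,\|B^h|_{\mathcal V_S}\|^2\longrightarrow0
$$

as $h\to\infty$. $\square$

**Lemma B.8.** *For every $\gamma'>\gamma$, there is a recursive filter with bounded cost per step that tracks and satisfies $\mathcal I_k^{\rm mar}\le g(\gamma'^{\,2k})$ for all $k$.*

*Proof.* Put $p=1/\gamma'$ and $\nu=1$. For $\lambda$ close to one, dividing by $\sqrt\lambda$ keeps the stable eigenvalues of $F$ inside the unit disc. Then $(G,H)$ is detectable, and its periodic modes are the pairs $(v,\alpha/\sqrt\lambda)$, where $(v,\alpha)$ is a periodic mode of $F$. Since $\delta(v)\ge1/m$, we have $\gamma(G,H)\le\lambda^{-m}\gamma$. Fix $\lambda$ with $p\,\gamma(G,H)<1$, and take $n$ from Lemma B.7.

*Construction.* Divide time into blocks of length $n$. In the block that follows time $s$, run one branch for each $T\subseteq\{1,\dots,n\}$, starting from $M_s$. The branch performs every predict step. At time $s+j$ it performs the update with $\kappa=\infty$ if $j\notin T$, and skips the update otherwise. Denote its state by $M^{(T)}_{s+j}$, and set

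$$
M_{s+j}=\sum_T\pi(T)M^{(T)}_{s+j},\qquad1\le j\le n.
$$

The filter reports $\mathcal N(\mu_t,\rho_tP_t)$, where $(\mu_t,P_t,\rho_t)$ is the triple of $M_t$. Each step costs $O(2^n)$ Kalman steps.

*Influence.* Suppose that $M_s^c\sim_rM_s$. Let $t$ lie in the block, and let $E=\{1\le j\le t-s:y^c_{s+j}\ne y_{s+j}\}$. By Lemmas B.1 and B.2, skipping more updates increases the state of a branch. A branch that skips all of $E$ applies the same maps in both runs. Therefore

$$
M_t^{c,(T)}\preceq M_t^{c,(T\cup E)}\preceq rM_t^{(T\cup E)}.
$$

Averaging over $T$ gives

$$
M_t^c\preceq r\sum_T\pi(T)M_t^{(T\cup E)}=rp^{-|E|}\sum_{T\supseteq E}\pi(T)M_t^{(T)}\preceq rp^{-|E|}M_t.
$$

The same holds with the runs exchanged. By induction over blocks, $k$ contaminations leave $M_t^c\sim_{p^{-k}}M_t$ for every $t$. Lemma B.3 gives the stated bound.

*Tracking.* All states are admissible, by Lemma B.4 and convexity. Apply (17) and (18) along branch $T$, with the gains of Lemma B.7. Since $X_t$ is linear in $M_t$, averaging over $T$ gives

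$$
\operatorname{tr}\bar X_{s+n}\le\tfrac12\operatorname{tr}\bar X_s+C\sum_{j=1}^n(1+a_{s+j}+b_{s+j})
$$

for a constant $C$. At times inside the block, the same inequality holds with a constant in place of $\frac12$. Minkowski's inequality gives $\sup_t\|\operatorname{tr}\bar X_t\|_{L^2}<\infty$, and (16) shows that the filter tracks. $\square$

**Proof of Theorem 3.5.** Lemmas B.6 and B.8 give $\inf\mathcal I_k^{\rm mar}=g(\gamma^{2k})$ and the claim about recursive filters. The bounds on $\inf\mathcal I_k$ follow from (3).

By Theorems 3.2 and 3.4(i), S-WoLF with $\nu=1$ and a suitable $\lambda$ tracks and has $\mathcal I_k^{\rm mar}\le g((1+\kappa)^{2k})$ whenever $1+\kappa>D(F)$. With Lemma B.6, this shows that $\gamma\le D(F)$, and that S-WoLF approaches the infimum when $\gamma=D(F)$.

If $F$ has no eigenvalue outside the closed unit disc, then $D(F)=1\le\gamma$. If it has exactly one, say $\alpha$, then its eigenvector is a periodic mode, and $\gamma\ge|\alpha|^2=D(F)$. In both cases $\gamma=D(F)$. $\square$
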